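\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithmic}
\usepackage{algorithm}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}

\title{\LARGE \bf Tight Bounds for Constant-Step Popov Mirror-Prox\\
under Relative Lipschitzness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For monotone Variational Inequalities (VIs) with a Lipschitz mapping, Popov
mirror-prox matches the $O(1/T)$ dual gap rate of Korpelevich mirror-prox with
half as many evaluations. The Korpelevich rate is known to hold for relatively
Lipschitz mappings as well. We show that the Popov rate does not. For every
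constant step size, we construct a Kullback--Leibler projection problem over a
polytope on which entropic Popov mirror-prox cycles, and the gap of its average
eventually stays above any prescribed level. We also determine the worst-case gap
up to an absolute constant. For dimension $n\ge3$, $T\ge35$ iterations, step size
$\gamma$ and relative Lipschitz constant $\lambda$, it is
$\min\{1,\,n\gamma\lambda+1/(\gamma\lambda T)\}$ times the scale of the problem.
Thus, the best constant step size yields the rate $\min\{1,\sqrt{n/T}\}$.
\end{abstract}

\section{Introduction}

Monotone Variational Inequalities (VIs) include convex minimization, saddle point
problems and monotone games. The standard method for them in a non-Euclidean
geometry is mirror-prox~\cite{nem}. It performs the updates of
Korpelevich~\cite{kor} with a Bregman divergence and evaluates the mapping twice
per iteration. The updates of Popov~\cite{pop} save one of these evaluations. The
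resulting method appears in~\cite{sem} and, as optimistic mirror descent,
in~\cite{rs}. Chakraborty and Nedi\'c~\cite{cn} proved that, with equal initial
points, its average has a dual gap of at most $2L\Theta/(\alpha T)$ after $T$
iterations. Here, the mapping is $L$-Lipschitz and the mirror map is
$\alpha$-strongly convex in a common norm, while $\Theta$ is the Bregman radius of
the constraint set. Their later work~\cite{cn2} treats stochastic mappings and
more general growth conditions, again stated in a norm.

The Korpelevich variant does not need the norm. Its gap is at most
$\lambda\Theta/T$ whenever the mapping is $\lambda$-Lipschitz \emph{relative} to
the mirror map~\cite{cst,sto}. This condition extends the relative smoothness
of~\cite{bbt,lfn}. One can always take $\lambda=L/\alpha$, but a much smaller
$\lambda$ often suffices. For example, the gradient of the entropy has $\lambda=1$
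in the entropic geometry, whereas its Lipschitz constant blows up near the boundary
of the simplex.

The known negative results do not decide whether the Popov variant has the same
extension. The oracle lower bounds in~\cite{ox,dtab} are of order $1/T$. The sharp
step size example in~\cite{she} concerns Euclidean reflection methods with steps
of at least $1/(2L)$. The lower bounds for optimistic methods in~\cite{cai,su}
concern bilinear games, where averaging still gives $O(1/T)$. To our knowledge, no
earlier work shows that the average can fail for arbitrarily small relative step
sizes.

\noindent\textbf{Motivations and Contributions:}
We ask whether $L/\alpha$ can be replaced by a multiple of $\lambda$ in the theorem
of~\cite{cn}, so that one evaluation is saved wherever the Korpelevich analysis
applies. {\it The answer is negative, even for the Kullback--Leibler (KL)
divergence that motivates~\cite{cn}.} All our results concern constant step sizes.
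\begin{itemize}
\item For each step size, we construct a KL projection problem over a polytope of
distributions on four points, with $\lambda=1$ and the uniform starting point.
Korpelevich mirror-prox with unit step has a gap of at most $(\ln 4)/T$ on it.
Popov mirror-prox cycles, and the limiting gap of its average can be made
arbitrarily large (Theorem~\ref{thm_example} and the discussion after it).
\item For sets of dimension at most $n$, where $n\ge3$, and for $T\ge35$, the
worst-case gap with step size $\gamma$ is of order
\[
(M+\lambda\Theta)\min\Big\{1,\ n\gamma\lambda+\frac1{\gamma\lambda T}\Big\},
\]
where $M$ measures the mapping at the starting point (Theorems~\ref{thm_upper}
and~\ref{thm_tight}). Hence, optimal tuning gives the rate
$\min\{1,\sqrt{n/T}\}$, and no tuning gives a dimension-free rate.
\end{itemize}
Two ideas in the construction have precedents. Prescribing a cycle and then fitting
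a problem to it is the approach of~\cite{gdt}. Nearly nonsmooth mirror maps are
the source of the lower bound in~\cite{dtab}. Here, the mirror map is the usual
entropy, and we fit the constraint set to the cycle.

\noindent\textbf{Flow of the paper:}
Section~\ref{sec_problem} states the assumptions and the results that we quote.
Section~\ref{sec_algo} recalls the method, and Section~\ref{sec_upper} proves the
upper bound. Section~\ref{sec_lower} contains the example and the matching lower
bound. Section~\ref{sec_conclusion} concludes.

\noindent\textbf{Notations:}
The space $E$ is finite dimensional, with an inner product $\ip{\cdot}{\cdot}$ and
an arbitrary norm. The dimension of a convex set is that of its affine hull. We
write $[v]_j$ for the $j$th entry of $v$, $\one$ for a vector of ones, and
$\Delta_l$ for the probability simplex in $\R^l$. The softmax map $S$ is given by
$[S(v)]_j=e^{[v]_j}/\sum_i e^{[v]_i}$.

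\section{Problem, Assumptions and Preliminaries}\label{sec_problem}

\subsection{VI Problem and Assumptions}
A solution of VI$(X,F)$ is a point $x^*\in X$ with $\ip{F(x^*)}{u-x^*}\ge0$ for all
$u\in X$.

\begin{assumption}\label{as_set}
The set $X\subset E$ is convex and compact, and it has more than one point.
\end{assumption}
\begin{assumption}\label{as_mon}
The mapping $F:X\to E$ is continuous and monotone, i.e.,
$\ip{F(u)-F(v)}{u-v}\ge0$ for all $u,v\in X$.
\end{assumption}
\begin{assumption}\label{as_psi}
The mirror map $\psi:X\to\R$ is continuously differentiable and strongly convex.
\end{assumption}

The Bregman divergence of $\psi$ is
$B(u,x)=\psi(u)-\psi(x)-\ip{\nabla\psi(x)}{u-x}$. The next condition is
Definition~1 in~\cite{cst}.

\begin{assumption}\label{as_rel}
For some $\lambda>0$ and all $z,w,u\in X$,
\[
\ip{F(w)-F(z)}{w-u}\le\lambda\,[B(w,z)+B(u,w)].
\]
\end{assumption}

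If $F$ is $L$-Lipschitz and $\psi$ is $\alpha$-strongly convex, as in~\cite{cn},
the left hand side is at most $L\|w-z\|\|w-u\|$. Then Assumption~\ref{as_rel} holds
with $\lambda=L/\alpha$.

We measure accuracy by the dual gap function
\[
G(x)=\max_{u\in X}\ip{F(u)}{x-u},\qquad x\in X,
\]
which is nonnegative and vanishes exactly at the solutions. Given a starting point
$x_0\in X$, we let
\[
\Theta=\max_{u\in X}B(u,x_0),\qquad M=\max_{u,v\in X}\ip{F(x_0)}{u-v}.
\]

\subsection{Preliminaries and Mirror-prox Algorithm}
We often use the three-point identity
\begin{align}
&\ip{\nabla\psi(w)-\nabla\psi(z)}{w-u}\nonumber\\
&\qquad=B(w,z)+B(u,w)-B(u,z).\label{three}
\end{align}
In particular, for any vector $c$, the mapping $F=\nabla\psi+c$ satisfies
Assumption~\ref{as_rel} with $\lambda=1$. The prox-mapping is
\[
P_x(g)=\argmin_{u\in X}\,[\ip{g}{u}+B(u,x)].
\]
For iterates $y_1,y_2,\ldots$, we write $y^{(T)}=\frac1T\sum_{t=1}^Ty_t$. The
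following result is our benchmark.

\begin{lemma}[\cite{cst}]\label{lem_kor}
Let Assumptions~\ref{as_set}--\ref{as_rel} hold and let $0<\gamma\le1/\lambda$.
The Korpelevich iterates $y_t=P_{x_{t-1}}(\gamma F(x_{t-1}))$ and
$x_t=P_{x_{t-1}}(\gamma F(y_t))$ satisfy $G(y^{(T)})\le\Theta/(\gamma T)$ for all
$T\ge1$.
\end{lemma}

We also need a classical property of the centroid.

\begin{lemma}[Minkowski--Radon, see \cite{bf}]\label{lem_centroid}
Let $X$ be convex and compact, with dimension at most $n$ and centroid $\bar x$.
Then $\bar x+(\bar x-v)/n\in X$ for all $v\in X$. Consequently, every affine
function $\ell$ that is nonnegative on $X$ satisfies $\ell(v)\le(n+1)\ell(\bar x)$
for all $v\in X$.
\end{lemma}

\section{Popov Mirror-prox Method}\label{sec_algo}

Algorithm~\ref{algo} is the method of~\cite{cn}, with the initialization $y_0=x_0$
recommended there.

\begin{algorithm}
\caption{Popov mirror-prox method}\label{algo}
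\begin{algorithmic}[1]
\REQUIRE step size $\gamma>0$ and $y_0=x_0\in X$
\FOR{$t=1,\ldots,T$}
\STATE $y_t=P_{x_{t-1}}(\gamma F(y_{t-1}))$
\STATE $x_t=P_{x_{t-1}}(\gamma F(y_t))$
\ENDFOR
\STATE \textbf{Output:} $y^{(T)}$
\end{algorithmic}
\end{algorithm}

The subproblems are strongly convex. Hence, points $y_t,x_t\in X$ are the next
iterates if and only if, for all $u\in X$,
\begin{align}
\ip{\gamma F(y_{t-1})+\nabla\psi(y_t)-\nabla\psi(x_{t-1})}{u-y_t}&\ge0,
\label{opt_y}\\
\ip{\gamma F(y_t)+\nabla\psi(x_t)-\nabla\psi(x_{t-1})}{u-x_t}&\ge0.\label{opt_x}
\end{align}
We denote the left hand side of~\eqref{opt_x} by $\ell_t(u)$. This affine function
records the reaction of the constraints at $x_t$. It vanishes on $X$ when $x_t$ is
in the relative interior of $X$.

The proof in~\cite{cn} compares $F(y_t)$ with $F(y_{t+1})$ through $F(x_t)$ by the
triangle inequality. A Bregman divergence has no such inequality. We will see that
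a substitute holds with the error term $\ell_t(y_{t+1})$, and that these errors can
accumulate.

\section{Convergence Rate Analysis}\label{sec_upper}

We write $\beta=\gamma\lambda$ for the relative step size. The first lemma bounds
the gap of every feasible point, and it explains why we use $M+\lambda\Theta$ as
the scale of the problem.

\begin{lemma}\label{lem_mid}
Let Assumptions~\ref{as_set}--\ref{as_rel} hold. For $u,v\in X$ and $w=(u+v)/2$,
we have
\[
\ip{F(w)}{v-u}\le M+4\lambda\Theta .
\]
Moreover, $G(v)\le M+4\lambda\Theta$ for all $v\in X$.
\end{lemma}
\begin{proof}
Since $v-u=2(w-u)$, Assumption~\ref{as_rel} with $z=x_0$ gives
\[
\ip{F(w)}{v-u}\le M+2\lambda[B(w,x_0)+B(u,w)].
\]
As $w$ is the midpoint,
\[
B(u,w)+B(v,w)=B(u,x_0)+B(v,x_0)-2B(w,x_0).
\]
Thus, the bracket is at most $2\Theta$. The second claim follows because
$\ip{F(u)}{v-u}\le\ip{F(w)}{v-u}$ by monotonicity.
\end{proof}

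The next lemma isolates the error caused by the constraints.

\begin{lemma}\label{lem_regret}
Let Assumptions~\ref{as_set}--\ref{as_rel} hold, and consider
Algorithm~\ref{algo} with $\beta\le1/4$. Let $R=\sum_{t=1}^{T-1}\ell_t(y_{t+1})$.
Then, for all $u\in X$,
\begin{equation}\label{regret}
\sum_{t=1}^T\big[\gamma\ip{F(y_t)}{y_t-u}+\ell_t(u)\big]\le\Theta+2\beta R .
\end{equation}
\end{lemma}
\begin{proof}
Let $\delta_t=F(y_t)-F(y_{t-1})$ and $D_t=B(y_t,y_{t-1})$. By~\eqref{three},
\begin{align*}
&\gamma\ip{F(y_t)}{y_t-u}+\ell_t(u)=B(u,x_{t-1})-B(u,x_t)\\
&\qquad+\gamma\ip{F(y_t)}{y_t-x_t}-B(x_t,x_{t-1}).
\end{align*}
Relation~\eqref{opt_y} at the point $x_t$, together with~\eqref{three}, gives
\begin{align*}
&\gamma\ip{F(y_{t-1})}{y_t-x_t}-B(x_t,x_{t-1})\\
&\qquad\le-B(x_t,y_t)-B(y_t,x_{t-1}).
\end{align*}
By Assumption~\ref{as_rel},
$\gamma\ip{\delta_t}{y_t-x_t}\le\beta[D_t+B(x_t,y_t)]$. We combine these three
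relations, use $\beta\le1$ and sum over $t$. It follows that the left hand side
of~\eqref{regret} is at most
\begin{equation}\label{half}
\Theta+\beta\sum_{t=1}^TD_t-\sum_{t=1}^TB(y_t,x_{t-1}).
\end{equation}

We now estimate $D_{t+1}$. For any $v\in X$, identity~\eqref{three} yields
\[
B(v,y_t)-B(v,x_t)\le\ip{\nabla\psi(x_t)-\nabla\psi(y_t)}{v-y_t}.
\]
Adding the nonnegative quantity in~\eqref{opt_y}, taken at $v$, to the right hand
side, we obtain
\[
B(v,y_t)-B(v,x_t)\le\ell_t(v)-\ell_t(y_t)+\gamma\ip{\delta_t}{y_t-v}.
\]
We take $v=y_{t+1}$, and use $\ell_t(y_t)\ge0$ and Assumption~\ref{as_rel}, to get
\[
D_{t+1}\le B(y_{t+1},x_t)+\ell_t(y_{t+1})+\beta(D_t+D_{t+1}).
\]
Summing over $1\le t\le T-1$ and adding $D_1=B(y_1,x_0)$ gives
\[
(1-2\beta)\sum_{t=1}^TD_t\le\sum_{t=1}^TB(y_t,x_{t-1})+R .
\]
Since $\beta/(1-2\beta)\le2\beta\le1$, the quantity in~\eqref{half} is at most
$\Theta+2\beta R$.
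\end{proof}

The functions $\ell_t$ occur on both sides of~\eqref{regret}. This allows us to
bound $R$ at the price of a factor proportional to the dimension.

\begin{theorem}\label{thm_upper}
Let Assumptions~\ref{as_set}--\ref{as_rel} hold, and let $X$ have dimension at most
$n$. Consider Algorithm~\ref{algo} with $8(n+1)\gamma\lambda\le1$. Then, for all
$T\ge1$,
\[
G(y^{(T)})\le\frac{2\Theta}{\gamma T}+4(n+1)\gamma\lambda\,(M+4\lambda\Theta).
\]
\end{theorem}
\begin{proof}
Let $\Gamma=M+4\lambda\Theta$ and $w=(\bar x+y^{(T)})/2$, where $\bar x$ is the
centroid of $X$. Since $\ell_t(w)\ge\ell_t(\bar x)/2$, Lemma~\ref{lem_centroid}
gives $R\le2(n+1)\sum_{t=1}^T\ell_t(w)$. By monotonicity and Lemma~\ref{lem_mid},
\[
\sum_{t=1}^T\ip{F(y_t)}{w-y_t}\le T\ip{F(w)}{w-y^{(T)}}\le\frac{T\Gamma}2 .
\]
Hence, \eqref{regret} with $u=w$ implies
\[
R\le2(n+1)\,(\Theta+2\beta R+\gamma T\Gamma/2).
\]
As $4(n+1)\beta\le1/2$, we find that $R\le(n+1)(4\Theta+2\gamma T\Gamma)$.

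Next, we apply~\eqref{regret} with an arbitrary $u\in X$. By monotonicity and
$\ell_t(u)\ge0$,
\begin{equation}\label{gapR}
\gamma T\,G(y^{(T)})\le\Theta+2\beta R .
\end{equation}
The result follows from the bound on $R$ and $8(n+1)\beta\le1$.
\end{proof}

If all $x_t$ lie in the relative interior of $X$, then $R=0$, and~\eqref{gapR}
recovers the bound of Lemma~\ref{lem_kor} for $\beta\le1/4$. A counterexample must
therefore have active constraints.

The second term in Theorem~\ref{thm_upper} is not forced by the use of a single
evaluation. Consider the reflected update $y_{t+1}=P_{y_t}(\gamma[F(y_t)+\delta_t])$
of~\cite{mt,kll,jm}, with $y_0=x_0$, $\delta_0=0$, and $\delta_t$, $D_t$ defined as
above. The usual analysis of this update starts from the optimality condition in
the form
\begin{align*}
&\gamma\ip{F(y_{t+1})}{y_{t+1}-u}\le B(u,y_t)-B(u,y_{t+1})\\
&\quad+\gamma\ip{\delta_{t+1}}{y_{t+1}-u}-\gamma\ip{\delta_t}{y_t-u}\\
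&\quad+\gamma\ip{\delta_t}{y_t-y_{t+1}}-D_{t+1}.
\end{align*}
Sum this over $0\le t<T$, and apply Assumption~\ref{as_rel} to
$\ip{\delta_t}{y_t-y_{t+1}}$ for $1\le t<T$ and to $\ip{\delta_T}{y_T-u}$. This
gives $G(y^{(T)})\le\Theta/(\gamma T)$ for $\beta\le1/2$. We show next that
Algorithm~\ref{algo} has no such bound.

\section{An Entropic Example and the Lower Bound}\label{sec_lower}

\subsection{Construction}
Fix $n\ge3$ and $0<\gamma\le1/5$, and let
\[
k=n-2,\qquad m=\lceil3/\gamma\rceil,\qquad N=m+k+1 .
\]
We write $\R^{n+1}=\R^3\times\R^k$ and $d=(-1,0,1)$. For a large parameter
$\Lambda$, define on the relative interior of $\Delta_{n+1}$
\begin{equation}\label{instance}
\begin{gathered}
\psi(x)=\sum_i[x]_i(\ln[x]_i-1),\\
F(x)=\nabla\psi(x)+c,\qquad c=(-d,\Lambda\one).
\end{gathered}
\end{equation}
Then $B$ is the KL divergence, and solving VI$(X,F)$ means minimizing
$B(\cdot,S(-c))$ over $X$. We will prescribe the iterates and take $X$ to be their
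convex hull.

The mechanism is as follows. The last $k$ coordinates are expensive and usually
carry exponentially small mass. Thus, the constraints can raise their logarithms
by an amount of order $\Lambda$ with a negligible displacement. At a chosen time,
coordinate $j$ of $y_t$ is so small that $-F(y_t)$ points toward increasing it,
while the constraints lift the same coordinate of $x_t$. The next step applies the
old value $F(y_t)$ at the lifted point and puts almost all the mass on coordinate
$j$. The first three coordinates serve as a clock. They move along a strictly
convex curve, which lets us choose the constraint at each time separately.

For $\xi\in\R^3$ and $a\in\R^k$, let
\[
z(\xi,a)=S\big(\xi+d,\ \Lambda(a-\one)\big),\qquad p(\xi)=S(\xi+d).
\]
We call $\xi$ the \emph{clock} and $a$ the \emph{level} of this point. Up to a
multiple of $\one$, which has no effect on the simplex,
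\begin{equation}\label{Fz}
F(z(\xi,a))=(\xi,\Lambda a).
\end{equation}
The iterates will be $x_t=z(\xi_t,a_t)$ and $y_t=z(\zeta_t,b_t)$ for
$0\le t\le2N$, with clocks and levels that do not depend on $\Lambda$. We set
$\xi_0=\zeta_0=-d$ and $a_0=b_0=\one$, so that $x_0=y_0$ is the uniform
distribution.

By~\eqref{Fz}, the first arguments of the inner products in~\eqref{opt_y}
and~\eqref{opt_x} have the form $(r,\Lambda\rho)$, up to a multiple of $\one$. For
$y_t$,
\[
r=\zeta_t-\xi_{t-1}+\gamma\zeta_{t-1},\qquad \rho=b_t-a_{t-1}+\gamma b_{t-1},
\]
and for $x_t$,
\[
r=\xi_t-\xi_{t-1}+\gamma\zeta_t,\qquad \rho=a_t-a_{t-1}+\gamma b_t .
\]
We call $(r,\rho)$ the \emph{residual} of the iterate. We classify the iterates
with $1\le t\le2N$ as follows.
\begin{itemize}
\item For $1\le j\le k$, the iterates $y_{m+j+1}$ and $y_{N+m+j+1}$ are the
\emph{peaks of index $j$}. All the other iterates are \emph{low}.
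\item The low iterates $x_N$, $y_{N+1}$ and $x_{2N}$ are the \emph{resets}. All the
other low iterates are \emph{free}.
\end{itemize}

Let $h=1-\gamma/4$ and $H=1+\gamma/4$. For $1\le t\le N$ and $1\le j\le k$, define
\begin{align*}
[a_t]_j&=\begin{cases}
h-(1+h)t/m,& t\le m,\\
-1,& m<t<m+j,\\
h,& t\ge m+j,
\end{cases}\\
[b_t]_j&=\begin{cases}
-1,& t=m+j,\\
H,& t=m+j+1,\\
h,&\text{otherwise},
\end{cases}
\end{align*}
and let $a_{N+t}=a_t$ and $b_{N+t}=b_t$. Entry $j$ of the level of a peak of index
$j$ equals $H$. Every other level entry with $t\ge1$ is at most $h$, and the resets
have level $h\one$.

\begin{lemma}\label{lem_level}
For a peak of index $j$, we have $[\rho]_j=-\gamma/2$. Every other entry of $\rho$,
for every iterate with $1\le t\le2N$, is positive.
\end{lemma}
\begin{proof}
Consider entry $j$ for $x_t$. If $[b_t]_j=-1$, then $[a_t-a_{t-1}]_j=1+h>\gamma$.
Otherwise, $[b_t]_j\ge h\ge19/20$, while
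\[
[a_t-a_{t-1}]_j\ge-\frac\gamma4-\frac2m\ge-\frac{11}{12}\gamma .
\]
In both cases, $[\rho]_j>0$.

For $y_1$, we have $\rho=(3\gamma/4)\one$. For $y_t$ with $t\ge2$, there are three
cases. If $[b_t]_j=h$, then $[a_{t-1}]_j\le h$ and $[b_{t-1}]_j\ge h$, so
$[\rho]_j\ge\gamma h$. If $[b_t]_j=-1$, then $[a_{t-1}]_j=-1$ and $[b_{t-1}]_j=h$,
so $[\rho]_j=\gamma h$. If $[b_t]_j=H$, then $y_t$ is a peak of index $j$, with
$[a_{t-1}]_j=h$ and $[b_{t-1}]_j=-1$. Hence, $[\rho]_j=H-h-\gamma=-\gamma/2$.
\end{proof}

Next, we choose the clocks.

\begin{lemma}\label{lem_clock}
The clocks can be chosen so that the resets have clock $d$, peaks of equal index
have equal clocks, and the following holds for each low iterate, with clock $\xi$
and residual $(r,\rho)$.

\noindent(i) We have $\ip{r}{p(\xi')-p(\xi)}>0$ if $\xi'=-d$. The same is true if
$\xi'$ is the clock of another low iterate, unless both iterates are resets.

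\noindent(ii) We have $\ip{\xi}{p(\xi')-p(\xi)}<0$ for the clock $\xi'$ of some low
iterate.
\end{lemma}
\begin{proof}
\emph{Step 1: scalar values.} We assign a value $\sigma_t$ to $x_t$ and a value
$\tau_t$ to $y_t$, starting from $\sigma_0=\tau_0=-1$. The resets get the value
$1$. The peaks of index $j<k$ get the value $\omega$, and those of index $k$,
namely $y_N$ and $y_{2N}$, get the value $-K$. Here, $\omega,K>0$ are to be chosen.
A free iterate gets its value from the corresponding formula in
\begin{equation}\label{scalar}
\tau_t=\sigma_{t-1}-\gamma\tau_{t-1},\qquad\sigma_t=\sigma_{t-1}-\gamma\tau_t .
\end{equation}
The free values do not depend on $K$.

Let $I$ be the open interval from $1/(1+\gamma)$ to $2/(1+2\gamma)$. Suppose that
$\sigma>0$ and $\theta=\tau/\sigma\in I$, and put $\tau'=\sigma-\gamma\tau$ and
$\sigma'=\sigma-\gamma\tau'$. Then $\tau'>0$, and
\begin{align*}
\sigma'-\tau'&=\gamma\sigma[(1+\gamma)\theta-1]>0,\\
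\tau-\sigma'&=(1-\gamma)\sigma[(1+\gamma)\theta-1]>0,\\
(1+\gamma)\tau'-\sigma'&=\gamma\sigma[2-(1+2\gamma)\theta]>0 .
\end{align*}
Thus, $\min\{\sigma,\tau\}>\sigma'>\tau'>0$ and $\tau'/\sigma'\in I$.

Since $\gamma<1/4$, the interval $I$ contains $1$ and $1/(1-\gamma)$. We can
therefore apply this observation repeatedly, starting from
$(-\sigma_0,-\tau_0)=(1,1)$ and from $(\sigma_{N+1},\tau_{N+1})=(1-\gamma,1)$. It
shows that the free values with $1\le t\le m+1$ are distinct points of $(-1,0)$,
and that those with $N+1\le t\le N+m+1$ are distinct points of $(0,1)$. The
remaining free values are
\[
\sigma_{m+1}-j\gamma\omega,\qquad\sigma_{N+m+1}-j\gamma\omega,\qquad1\le j<k .
\]
Hence, for all but finitely many $\omega>0$, the free values are distinct, smaller
than $1$, and different from $0$ and $-1$. Fix such an $\omega$. Then fix $K$ with
$\gamma K>1-\min\{\sigma_{N-1},\sigma_{2N-1}\}$.

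\emph{Step 2: perturbation.} Let $q(s)=(e^{s+1},-2,e^{-s-1})$. The vector $p(s'd)$
is proportional to $(e^{-s'-1},1,e^{s'+1})$. Thus, $\ip{q(s)}{p(s'd)}$ is a positive
multiple of $e^{s-s'}-2+e^{s'-s}$, and
\begin{equation}\label{expose}
\ip{q(s)}{p(s'd)-p(sd)}>0\qquad\text{for }s'\ne s .
\end{equation}
Moreover, $s\mapsto\ip{d}{p(sd)}$ is strictly increasing, since its derivative is
the variance of the entries of $d$ under $p(sd)$.

The clock of a peak or a reset is defined as its value times $d$. For $\nu\ge0$,
the clock of a free iterate is defined by the corresponding formula in
\begin{align*}
\zeta_t&=\xi_{t-1}-\gamma\zeta_{t-1}+\nu q(\tau_t),\\
\xi_t&=\xi_{t-1}-\gamma\zeta_t+\nu q(\sigma_t).
\end{align*}
The clocks are continuous in $\nu$. By~\eqref{scalar}, at $\nu=0$ each clock equals
the value of its iterate times $d$.

A free iterate with value $s$ has $r=\nu q(s)$. For $\nu>0$, property~(i) is thus
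equivalent to $\ip{q(s)}{p(\xi')-p(\xi)}>0$. This inequality holds at $\nu=0$
by~\eqref{expose}. For a reset, at $\nu=0$ the vector $r$ is a negative multiple of
$d$, by the choice of $K$. The values to be compared with it are smaller than $1$,
so (i) holds at $\nu=0$. Finally, (ii) holds at $\nu=0$ if we compare with a free
iterate whose value has the opposite sign. These finitely many strict inequalities
remain valid for a sufficiently small $\nu>0$, which we fix.
\end{proof}

With these clocks, the three resets are the same point, and so are the two peaks
of each index.

\subsection{Lower Bounds}

\begin{theorem}\label{thm_example}
Let $n\ge3$ and $0<\gamma\le1/5$, and let $\psi$ and $F$ be given
by~\eqref{instance}. For every sufficiently large $\Lambda$, there is a polytope
$X$ in the relative interior of $\Delta_{n+1}$, containing the uniform distribution
$x_0$, with the following properties.

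\noindent(i) Assumptions~\ref{as_set}--\ref{as_rel} hold with $\lambda=1$. Also,
$\Theta\le\ln(n+1)$ and $M\le\Lambda+1$.

\noindent(ii) The output of Algorithm~\ref{algo} with step size $\gamma$ satisfies
\[
G(y^{(T)})\ge\frac{\Lambda}{24}\min\{1,n\gamma\}\qquad\text{for all }T\ge7/\gamma .
\]

\noindent(iii) The iterates are eventually periodic, and none of them solves
VI$(X,F)$.
\end{theorem}
\begin{proof}
Let $X$ be the convex hull of the points $x_t,y_t$, $0\le t\le2N$. The function
$\psi$ is smooth near $X$ and strongly convex on $X$, so the assumptions follow
from~\eqref{three}. The KL divergence from any distribution to the uniform one is
at most $\ln(n+1)$, and the entries of $c$ lie in $[-1,\Lambda]$ for $\Lambda\ge1$.
This proves~(i).

\emph{The prescribed points are the iterates.} As $\Lambda\to\infty$, a low iterate
with clock $\xi$ tends to $(p(\xi),0)$. A peak of index $j$ tends to $(0,e_j)$,
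where $e_j$ is the $j$th unit vector of $\R^k$. In both cases, the error is
$O(e^{-\gamma\Lambda/4})$.

Let $w$ be a prescribed iterate with $t\ge1$ and residual $(r,\rho)$. To
verify~\eqref{opt_y} and~\eqref{opt_x}, it suffices to show that
\[
A=\ip{(r,\Lambda\rho)}{v-w}\ge0
\]
for each of the points $v$ that generate $X$. We have $A=0$ if $v$ and $w$ are the
same iterate, two resets, or peaks of the same index. The other cases are as
follows.
\begin{itemize}
\item Both $w$ and $v$ are low, with clocks $\xi$ and $\xi'$. Then $A$ tends to
$\ip{r}{p(\xi')-p(\xi)}$, which is positive by Lemma~\ref{lem_clock}(i).
\item The iterate $w$ is low, and $v$ is a peak of index $j$ or $v=x_0$. Then
$A/\Lambda$ tends to $[\rho]_j$ or to $\ip{\rho}{\one}/(n+1)$, respectively. Both
are positive by Lemma~\ref{lem_level}.
\item The iterate $w$ is a peak of index $j$. The last $k$ entries of $v$ tend to a
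nonnegative vector $\hat v$ with $[\hat v]_j\le1/(n+1)$. By Lemma~\ref{lem_level},
$A/\Lambda$ tends to
\[
\ip{\rho}{\hat v}-[\rho]_j\ge\frac\gamma2\,(1-[\hat v]_j)>0 .
\]
\end{itemize}
There are finitely many pairs $(w,v)$, so all these inequalities hold for large
$\Lambda$. By induction, Algorithm~\ref{algo} generates the prescribed points for
$t\le2N$. Since $(x_{2N},y_{2N})=(x_N,y_N)$, the iterates have period $N$ from time
$N$ onwards.

\emph{The gap.} Let $u=x_N$, and let $\mu(v)$ be the sum of the last $k$ entries of
$v$. By~\eqref{Fz}, $F(u)$ equals $(d,\Lambda h\one)$ up to a multiple of $\one$.
Hence, for all $v\in X$,
\begin{equation}\label{gapmu}
G(v)\ge\ip{F(u)}{v-u}\ge\Lambda h[\mu(v)-\mu(u)]-2 .
\end{equation}
As $\Lambda\to\infty$, we have $\Lambda\mu(u)\to0$, and $\Lambda(1-\mu(v))\to0$ for
each peak $v$. Let $\phi_T$ be the fraction of peaks among $y_1,\ldots,y_T$. It
follows that, for large $\Lambda$ and all $T$,
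\[
G(y^{(T)})\ge\Lambda h\phi_T-3 .
\]

The sequence $y_1,y_2,\ldots$ consists of blocks of $m+1$ low iterates followed by
$k$ peaks. Since $m+1\le3.4/\gamma$, the condition $T\ge7/\gamma$ implies
$T\ge2(m+1)$. If $T<N$, then $\phi_T\ge1/2$. If $T\ge N$, then
$\phi_T\ge k\lfloor T/N\rfloor/T$. In both cases, using $k\ge n/3$,
\[
\phi_T\ge\frac k{2N}\ge\frac1{2+20.4/(n\gamma)}\ge\frac{\min\{1,n\gamma\}}{22.4}.
\]
Since $h/22.4\ge0.95/22.4>1/24$, part~(ii) holds for large $\Lambda$.

\emph{No iterate is a solution.} For large $\Lambda$, the peaks and $x_0$ have a
positive gap by~\eqref{gapmu}. For a low iterate $w$, let $v$ be the low iterate
provided by Lemma~\ref{lem_clock}(ii). By~\eqref{Fz}, $\ip{F(w)}{v-w}$ has a
negative limit as $\Lambda\to\infty$. This completes the proof of~(iii).
\end{proof}

The example also covers the step sizes $\gamma>1/5$. Take the instance built for
the step size $1/5$, and replace $F$ by $F/(5\gamma)$. The iterates and the solution
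are unchanged, and Assumption~\ref{as_rel} still holds with $\lambda=1$. For
$T\ge35$, we have
\begin{equation}\label{large}
G(y^{(T)})\ge\frac1{40}\cdot\frac{\Lambda}{5\gamma},\qquad
M\le\frac{\Lambda+1}{5\gamma}.
\end{equation}
Thus, for $n=3$ and any step size, the limiting gap can be made arbitrarily large.
On the same instances, Lemma~\ref{lem_kor} bounds the gap of Korpelevich
mirror-prox with unit step by $(\ln4)/T$. There is no conflict with~\cite{cn},
because the Lipschitz constant of $F$ on $X$ grows with $\Lambda$.

The example shows that $M$ cannot be removed from the second term of
Theorem~\ref{thm_upper}. Neither can $\lambda\Theta$. Indeed, take $a_0=b_0=0$
instead of $a_0=b_0=\one$. The entries of $\rho$ at $t=1$ remain positive, and
$x_0$ now tends exponentially fast to $(p(-d),0)$. The comparison of a low iterate
with $v=x_0$ is then covered by the case $\xi'=-d$ of Lemma~\ref{lem_clock}(i).
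Hence, the bound in Theorem~\ref{thm_example}(ii) holds with $M\le2$ and
$\Theta\le\Lambda+\ln(n+1)$.

We now combine the upper and lower bounds. Given $\gamma$ and $\lambda$, let
\[
W_n(\beta,T)=\sup\frac{G(y^{(T)})}{M+\lambda\Theta},
\]
where $y^{(T)}$ is the output of Algorithm~\ref{algo}. The supremum is over all
$(X,F,\psi,x_0)$ that satisfy Assumptions~\ref{as_set}--\ref{as_rel} with $X$ of
dimension at most $n$. Replacing $(F,\gamma,\lambda)$ by $(F/\lambda,\beta,1)$
changes neither the iterates nor the ratio. Thus, the supremum depends on $\gamma$
and $\lambda$ only through $\beta=\gamma\lambda$.

\begin{theorem}\label{thm_tight}
For all $n\ge3$, $T\ge35$ and $\beta>0$,
\[
\frac{\kappa}{40}\le W_n(\beta,T)\le43\,\kappa,\quad\text{where }
\kappa=\min\Big\{1,\,n\beta+\frac1{\beta T}\Big\}.
\]
In particular, $\inf_{\beta>0}W_n(\beta,T)$ lies between $1/40$ and $43$ times
$\min\{1,2\sqrt{n/T}\}$.
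\end{theorem}
\begin{proof}
We write $W=W_n(\beta,T)$ and take $\lambda=1$. Lemma~\ref{lem_mid} gives $W\le4$.
If $8(n+1)\beta>1$, then $\kappa\ge3/32$, and so $W\le43\kappa$. Otherwise,
Theorem~\ref{thm_upper} and $n+1\le4n/3$ give $W\le2/(\beta T)+22n\beta$. Together
with $W\le4$, this yields $W\le22\kappa$.

For the lower bound, first let $X=[0,1]$, $\psi(x)=x^2/2$, $x_0=0$ and
$F\equiv-g$, where $g=1/(2\beta T)$. Then $y_t=t\beta g\le1/2$ for $t\le T$, so
$G(y^{(T)})\ge g/2$. Since $M=g$ and $\Theta=1/2$, we obtain
\begin{equation}\label{linear}
W\ge\frac1{2+2\beta T}.
\end{equation}
If $\beta T<7$, this gives $W\ge1/16$. If $\beta>1/5$, letting $\Lambda\to\infty$
in~\eqref{large} gives $W\ge1/40$. In the remaining case, \eqref{linear} gives
$4W\ge1/(\beta T)$, and letting $\Lambda\to\infty$ in Theorem~\ref{thm_example}
gives $24W\ge\min\{1,n\beta\}$. Adding these two inequalities, we get
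$28W\ge\kappa$. The last claim follows by minimizing $\kappa$ over $\beta$.
\end{proof}

\section{Conclusions}\label{sec_conclusion}
The $O(1/T)$ guarantee of~\cite{cn} does not extend to relatively Lipschitz
mappings, although the guarantee for Korpelevich mirror-prox does. With a constant
step size, the worst-case gap of Popov mirror-prox has a floor of order
$\min\{1,n\gamma\lambda\}(M+\lambda\Theta)$ for $n\ge3$, and KL projection problems
attain it. The floor comes from reusing an old evaluation after the constraints
have moved the prox-center, and the reflected update avoids it. Our polytopes
depend on the step size, and the tight bounds concern the average of the points
$y_t$. We leave open the exact rates for variable or adaptive step sizes, for other
output rules, and for sets of dimension below three.

\end{document}
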